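# Tight Bounds on Covered Volume in Mechanisms for Automated Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniform-price batch auction with an automated market maker (AMM), full incentive compatibility limits trading volume to an $O(1/\gamma)$ fraction of the optimum, where $\gamma$ is the ratio of the largest to the smallest admissible quantity. Weak quantity incentive compatibility (WQIC) permits nearly optimal volume on the submitted orders, but lets sellers offer units that they do not own. We ask how much of this improvement survives when they do. Our objective is *covered volume*, the executed part of users' true demand and owned supply.

We show that the best large-market fraction of the true optimum that can be guaranteed in equilibrium is exactly
$$\frac{2}{1+\sqrt\gamma}.$$
The upper bound holds for every pool, every mechanism, and every individually rational Bayes–Nash equilibrium, on a known i.i.d. prior. A prior-free uniform-price mechanism approaches it in dominant strategies if sellers may quote a second ask for units beyond their supply.

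Every WQIC mechanism with asymptotically optimal reported volume has dominant-strategy equilibria with covered fraction at most $1/\gamma+o(1)$, which full incentive compatibility already achieves. More generally, suppose a WQIC mechanism guarantees a fraction $\alpha$ of reported volume, and a covered fraction $\beta$ under all supply overstatements. The optimal tradeoff is $\alpha+\beta\sqrt{\gamma/2}=1$, up to an error that vanishes as $\gamma\to\infty$.

## 1 Introduction

A decentralized exchange can clear a block of orders at one price and send the unmatched remainder to a liquidity pool. Each order states a limit price and a quantity, and both are chosen by the user. A seller who can borrow the asset may offer more than she owns.

Peng [1] models this market with a constant-product pool and quantities in $[\underline q,\bar q]$. Let $\gamma=\bar q/\underline q$, and let $V^*$ be the largest volume of a feasible, individually rational (IR) uniform-price allocation. Peng proves that full incentive compatibility (IC) allows at most a $3/\gamma$ fraction of $V^*$. The weaker requirement WQIC, which tolerates quantity overstatement, allows an $\Omega(1/\log^2\gamma)$ fraction up to an additive loss. Chen and Peng [2] improve the WQIC guarantee to $V^*-O(\sqrt{\bar qV^*}+\bar q)$ and show that this rate is optimal.

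The two sides of this separation count different things. Under full IC, every executed unit is part of someone's true demand or supply. Under WQIC, volume includes short sales induced by the mechanism, and these can displace sellers who hold the asset. Peng notes that the guarantee of [1] does not concern equilibrium volume. If short sales count as volume, overstatement at true limit prices is harmless, since it can only raise the benchmark [2]. We instead count only *covered* units and compare them with $V^*$ on the true types, as the full-IC bound does. We ask how far any relaxation of IC can improve on $1/\gamma$ by this measure.

**Contributions.** First, we give a uniform-price mechanism whose covered volume in dominant strategies approaches a $2/(1+\sqrt\gamma)$ fraction of $V^*$ in large markets. It lets a seller quote a second ask for units beyond her supply. There is no conflict with the revelation principle: the equivalent direct mechanism may allocate more than the reported supply, which the full-IC bound of [1] excludes.

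Second, we show that this fraction is optimal for every $\gamma>1$, every pool, and all over-supply penalties. Discriminatory prices, richer messages, and knowledge of the prior do not improve it in any IR Bayes–Nash equilibrium.

Third, we show that asymptotically optimal reported volume gives up the entire improvement. Every WQIC mechanism with that property, including the one in [2], has dominant-strategy equilibria with covered fraction at most $1/\gamma+o(1)$.

Finally, we determine the asymptotic tradeoff for WQIC mechanisms between reported volume and covered volume under arbitrary supply overstatements. When there is no over-supply penalty, both directions of this result hold at dominant-strategy equilibria.

| Class of mechanisms | Large-market covered fraction |
|---|---|
| Fully IC, ordinary orders | exactly $1/\gamma$ |
| WQIC with asymptotically optimal reported volume | at most $1/\gamma$ |
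| WQIC, against all supply overstatements | $(\sqrt2+o(1))/\sqrt\gamma$ as $\gamma\to\infty$ |
| All mechanisms, best IR Bayes–Nash equilibrium | exactly $2/(1+\sqrt\gamma)$ |

## 2 Related Work

The model, WQIC, and the $\Theta(1/\gamma)$ order for full IC are due to Peng [1]. Peng's upper bound lets a cheap, small seller imitate an expensive, large one, and we use the same deviation. That proof bounds the small seller's income by her truthful quantity cap, a step that is unavailable once she overstates. We bound the income of all sellers together by the pool's numeraire reserve. The bounds of Chen and Peng [2] concern volume on submitted orders, so our results complement theirs.

Other AMM impossibility results use different efficiency notions. Li, Shi, and Zhang [3] prove a trilemma among IC, uniform pricing, and a local efficiency condition. Zhang et al. [4] prove an impossibility for deterministic mechanisms when budgets can be overreported. Both concern truthful mechanisms, whereas our main upper bound does not assume truthfulness.

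Our mechanisms use two standard tools. Pricing from a random sample goes back to Goldberg, Hartline, and Wright [5], and is used in double auctions by Baliga and Vohra [6] and by Segal-Halevi, Hassidim, and Aumann [7]. We ration by the uniform rule, whose incentive properties are classical [8]. Cachon and Lariviere [9] study order inflation under rationing in supply chains. What we add is the exact worst-case covered volume of this combination, its optimality among all mechanisms, and a price distribution that needs no quantity information.

At low prices the pool resembles a buyer with a fixed budget. Our upper bounds are therefore related to budget-feasible procurement [10], in particular to the large-market bound of Anari, Goel, and Nikzad [11]. One of our proofs likewise combines a budget with Myerson's envelope inequality [12]. In their problem the contribution of each seller to the objective is known. Here it is hidden.

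## 3 The model

We use the market of [1], normalized so that $\underline q=1$ and $\bar q=\gamma>1$. Throughout,
$$r=\frac{2}{1+\sqrt\gamma},\qquad \sigma=\sqrt{2/\gamma}.$$

**The pool.** The reserves are $(x_0,y_0)$, both positive, and $\rho=y_0/x_0$. Suppose users buy $Q_B$ and sell $Q_S$ units at price $p\ge0$, and let $d=Q_B-Q_S$. The new reserves $(x_0-d,\,y_0+pd)$ must be non-negative with product at least $x_0y_0$. Expanding the product, as in [2], shows that this is equivalent to
$$-A^-(p)\le Q_B-Q_S\le A^+(p),\tag{1}$$
where $A^+(p)=(x_0-y_0/p)_+$ and $A^-(p)=(y_0/p-x_0)_+$. At price zero, $A^+(0)=0$ and $A^-(0)=\infty$.

**Users.** Buyer $i$ has type $(b_i,q_i)$ and seller $j$ has type $(s_j,q_j)$. Values and costs are non-negative, and quantities lie in $[1,\gamma]$. With allocation $z$ and transfer $t$, utilities are
$$u_i=b_i\min\{z_i,q_i\}-t_i,\qquad u_j=t_j-s_jz_j-(\lambda_j-1)s_j(z_j-q_j)_+,$$
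where $\lambda_j\ge1$ is the over-supply penalty factor.

**WQIC mechanisms.** An *ordinary order* is a reported type $(\hat v,\hat q)$. An outcome is feasible if it satisfies (1) and $0\le z_k\le\hat q_k$ for every user. Write $u(\hat v,\hat q)$ for the utility of a user of true type $(v,q)$, with the other orders and the report-independent random seed fixed.

A *WQIC mechanism* is a randomized uniform-price mechanism on ordinary orders that, for every seed, is feasible, satisfies IR ($u(v,q)\ge0$), and satisfies
$$u(\hat v,\hat q)\le\max\{u(v,\hat q),0\}\ \text{ for all }(\hat v,\hat q),\qquad u(v,\hat q)\le u(v,q)\ \text{ for }\hat q\le q.\tag{2}$$
IR implies that every executed order respects its limit price. Full IC requires that the true type be an optimal report.

**Lemma 1.** *In a WQIC mechanism, the order $(s_j,\gamma)$ is dominant for seller $j$ if $q_j=\gamma$, or $s_j=0$, or $\lambda_j=1$.*

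*Proof.* If $q_j=\gamma$, then (2) and IR give $u(\hat s,\hat q)\le\max\{u(s_j,\hat q),0\}\le u(s_j,\gamma)$. In the other cases her utility is $t_j-s_jz_j$. This agrees with the utility of type $(s_j,\gamma)$ on every feasible outcome. ∎

**Benchmark.** For a profile $\theta$, let $V^*(\theta)$ be the maximum of $V=\sum_kz_k$ over feasible IR uniform-price allocations. The *covered volume* of an outcome is
$$V^c=\sum_k\min\{z_k,q_k\},$$
where the $q_k$ are the true quantities. An *overstatement* of $\theta$ is a report profile in which buyers are truthful, asks are truthful, and $\hat q_j\ge q_j$ for each seller. We say that a mechanism has

- *reported ratio* $\alpha$ if $\mathbb E V\ge\alpha V^*(\hat\theta)-K$ on every report profile $\hat\theta$;
- *robust covered ratio* $\beta$ if $\mathbb E V^c\ge\beta V^*(\theta)-K$ on every overstatement of every $\theta$.

The constant $K$ must not depend on the number of users or their types. Our upper bounds hold for each fixed pool and each fixed sequence of penalty factors, and allow $K$ to depend on both.

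## 4 Our mechanisms

**Two-tier orders.** A seller's *two-tier order* is $(\hat s,\hat q,\hat s')$ with $\hat s\le\hat s'\le\infty$. At price $p$ it offers nothing if $p<\hat s$, offers $\hat q$ if $\hat s\le p\le\hat s'$, and offers $\gamma$ if $p>\hat s'$. Ordinary orders are the case $\hat s'=\infty$. A buyer offers to trade $\hat q$ if $\hat b\ge p$, and nothing otherwise. Feasibility now bounds each allocation by the user's offer.

The *sincere* orders are $(b_i,q_i)$ for buyers and $(s_j,q_j,\lambda_js_j)$ for sellers.

**Sampling and rationing.** Fix $\varepsilon\in(0,1/12]$. Each user is sampled independently with probability $\varepsilon$. Sampled users do not trade, and the remaining users are *active*.

To *ration* offers $(o_k)$ to a cap $H\in[0,\infty]$, take the largest $\ell\in[0,\gamma]$ with $\sum_k\min\{o_k,\ell\}\le H$, and allocate $z_k=\min\{o_k,\ell\}$. The total allocation is $\min\{\sum_ko_k,H\}$.

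**$M_w$: Weighted clearing.** Let $w\in[0,1]$. For demand and supply curves $D,S$, define
$$F_w(p;D,S)=\min\{D(p),S(p)+A^+(p)\}+w\min\{S(p),D(p)+A^-(p)\}.$$
The reported curves are $D(p)=\sum_i\hat q_i\mathbf 1[\hat b_i\ge p]$ and $S(p)=\sum_j\hat q_j\mathbf 1[\hat s_j\le p]$. They ignore second asks. Let $\tilde D,\tilde S$ be the same sums over sampled users, divided by $\varepsilon$.

The price $\pi$ is the smallest maximizer of $F_w(\cdot\,;\tilde D,\tilde S)$. It exists because this function is upper semicontinuous and vanishes for large $p$. Let $O_B,O_S$ be the total offers of active buyers and sellers at $\pi$. Ration the active buyers to the cap $O_S+A^+(\pi)$, and the active sellers to the cap $O_B+A^-(\pi)$.

**$M_{\rm ask}$: Seller-to-AMM clearing from asks alone.** The pool can buy $a>0$ units at price $p(a)=y_0/(x_0+a)$. Let $\tilde n(a)$ be the number of sampled sellers with ask at most $p(a)$, divided by $\varepsilon$. Put $h(a)=\min\{\tilde n(a),a\}$.

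If $h\equiv0$, there is no trade. Otherwise define $a_0>0$ and a measure $\mu$ on $[a_0,\infty)$ by
$$\int_{a_0}^\infty\frac{h(a)^2}{a^3}\,da=\frac1\gamma,\qquad \mu(da)=\gamma\sigma a_0\,\frac{h(a)}{a^3}\,da.\tag{3}$$
Such an $a_0$ exists because $h$ is bounded and $h(a)=a$ near zero. By Cauchy–Schwarz, the mass of $\mu$ is at most
$$\gamma\sigma a_0\cdot\gamma^{-1/2}\cdot(2a_0^2)^{-1/2}=1.$$
Draw $a$ from $\mu$, and make no trade with the remaining probability. Post the price $p(a)$ and ration the active sellers to the cap $a$. Buyers do not trade.

**$M^{(\alpha)}$: A mixture.** Let $\gamma\ge150$, $\alpha\in[0,1]$, and $\varepsilon=\gamma^{-1/2}$. This mechanism accepts only ordinary orders. With probability $3\sigma$ it runs $M_0$. Otherwise it runs $M_1$ with probability $\alpha$ and $M_{\rm ask}$ with probability $1-\alpha$.

## 5 Analysis

We begin with the properties that hold for each seed. We then state the two volume guarantees, whose full proofs are in Appendices B and C.

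**Theorem 1 (Feasibility and incentives).** *For every seed, $M_w$ and $M_{\rm ask}$ are feasible and uniform-price, and sincere orders are weakly dominant and IR. Restricted to ordinary orders, these mechanisms and $M^{(\alpha)}$ are WQIC mechanisms in which truthful reporting is dominant for buyers.*

*Proof.* In $M_w$, if $O_B\ge O_S$ then $Q_S=O_S$ and $O_S\le Q_B\le O_S+A^+(\pi)$. The other case is symmetric, so (1) holds. In $M_{\rm ask}$ we have $Q_B=0$ and $Q_S\le a=A^-(p(a))$.

A sampled user gets zero utility from every order. An active user $k$ affects neither the price nor the cap $H$ of her own side. Let $c_k$ be the largest $c\in[0,\gamma]$ with
$$c+\sum_{k'\ne k}\min\{o_{k'},c\}\le H,$$
where the sum is over her side. Then $\ell\ge c_k$. Also $c=z_k$ satisfies this inequality, so $z_k\le c_k$. Hence $z_k=\min\{o_k,c_k\}$, and $c_k$ does not depend on her order.

Her utility at the posted price is concave in $z_k$, and her sincere offer maximizes it over $[0,\gamma]$. The sincere order therefore gives her a best point of $[0,c_k]$. This proves dominance and IR.

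Now restrict to ordinary orders and fix $\hat q$. Every value report that accepts the price gives the same utility $U$, and every other value report gives zero. If the true value rejects the price, then $U\le0$. This proves the first condition in (2). If the true value accepts the price, utility is nondecreasing in $z_k$ on $[0,q]$. If it rejects the price, every quantity report gives zero. This proves IR and the second condition. ∎

The next lemma bounds how much owned supply can be displaced under uniform rationing.

**Lemma 2 (Rationing).** *Let $q_1,\dots,q_n\in[1,\gamma]$ have sum $S$, with $n\ge1$. For $z\in[1,\gamma]$,*
$$\sum_j\min\{q_j,z\}\ge n+\frac{(S-n)(z-1)}{\gamma-1}.\tag{4}$$
*For all $z\in[0,\infty]$, we have $\sum_j\min\{q_j,z\}\ge r\min\{S,nz\}$.*

**Theorem 2 (Covered volume in dominant strategies).** *For every pool, all penalty factors, and every profile $\theta$, the mechanism $M_r$ with sincere two-tier orders satisfies*
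$$\mathbb EV^c\ge(1-4\varepsilon)\,\frac{2}{1+\sqrt\gamma}\,V^*(\theta)-\frac{24\gamma}{\varepsilon^2}.$$

The sample finds a nearly optimal price for the true quantities. At that price all purchases are covered, and Lemma 2 handles the sales. The mechanism needs neither a prior nor the penalty factors. It does rely on sellers stating their supply when they are indifferent about that report. The next guarantee has no such reliance.

**Theorem 3 (WQIC guarantee).** *For $\gamma\ge150$ and $\alpha\in[0,1]$, the WQIC mechanism $M^{(\alpha)}$ has reported ratio $\alpha-9/\sqrt\gamma$ and robust covered ratio*
$$(1-\alpha)\Bigl(\sqrt{2/\gamma}-17/\gamma\Bigr).$$
*The additive constants depend only on $\gamma$. If every $\lambda_j=1$, the covered guarantee holds at a dominant-strategy equilibrium.*

The main component is $M_{\rm ask}$. A high price reaches many sellers, each of whom owns at least one unit. A low price gives large allocations, which are covered if the cheap sellers own large supplies. Suppose the true optimum sells $W$ units to the pool. Under (3), the first effect yields about $\sigma a_0$ and the second about $\sigma(W-a_0)_+$. Their sum is at least $\sigma W$, whatever the unknown $W$ may be.

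## 6 Why These Guarantees Cannot Be Improved

For the first bound we allow a *general mechanism*. It has arbitrary message sets and produces random allocations $z_k\ge0$ and transfers with finite expectations. The only constraint is that the net payment to users is at most $y_0$. A Bayes–Nash equilibrium is IR if every type has non-negative expected utility, as it must when users can abstain.

**Theorem 4 (Equilibrium upper bound).** *Fix $\gamma>1$, a pool, and any penalty factors. For every $N$ there is an i.i.d. prior on the types of $N$ sellers, with no buyers, such that*
$$\mathbb EV^*\ge N\sqrt\gamma-\gamma\sqrt N-x_0,$$
*while every IR Bayes–Nash equilibrium of every general mechanism satisfies*
$$\mathbb EV^c\le\frac{2}{1+\sqrt\gamma}\,N\sqrt\gamma.$$

Dominant strategies form a Bayes–Nash equilibrium under every prior. Letting $N\to\infty$ and $\varepsilon\to0$, Theorems 2 and 4 identify $r$ as the supremum of achievable large-market fractions under both solution concepts.

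For comparison, we record the exact constant in Peng's $\Theta(1/\gamma)$ result.

**Proposition 1 (Full IC).** *Among feasible, ex-post IR uniform-price mechanisms on ordinary orders that are fully IC in expected utility, the supremum of reported ratios is $1/\gamma$. Under truthful reports, all of their volume is covered.*

A WQIC mechanism that nearly maximizes reported volume falls back to this baseline. Inflated cheap supply forces it to choose a price that excludes the sellers who hold the asset.

**Theorem 5 (Cost of high reported volume).** *Fix $\gamma>1$, a pool, and any penalty factors. Let a WQIC mechanism have reported ratio $\alpha\in[0,1)$, and let $\eta>0$. There are profiles $\theta$ with arbitrarily large $V^*(\theta)$, each with a dominant-strategy equilibrium in which*
$$\mathbb EV^c\le\Bigl[\bigl(\gamma^{-1/2}+\sqrt{1-\alpha}\bigr)^2+\eta\Bigr]V^*(\theta).$$

The guarantee $\mathbb EV\ge V^*-O(\sqrt{\gamma V^*}+\gamma)$ of [2] gives reported ratio $\alpha$ for every $\alpha<1$. For that mechanism, the bracket can therefore be made arbitrarily close to $1/\gamma$.

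Our last bound shows that Theorem 3 is asymptotically tight along the whole tradeoff.

**Theorem 6 (WQIC upper bound).** *Fix $\gamma\ge4^6$, a pool, and any penalty factors. If a WQIC mechanism has reported ratio $\alpha\ge0$ and robust covered ratio $\beta\ge0$, then*
$$\alpha+\beta\sqrt{\gamma/2}\le1+O(\gamma^{-1/6}),$$
*with an absolute implied constant. The proof uses only overstatements in which every seller reports quantity $\gamma$. These are dominant-strategy equilibria if every $\lambda_j=1$.*

All four statements are proved in Appendix D.

## 7 Conclusion

When only true demand and owned supply are counted, relaxing full IC improves the achievable fraction from $1/\gamma$ to $2/(1+\sqrt\gamma)$, and no further. With two-tier orders, uniform pricing and dominant strategies cost nothing in this worst case. Within WQIC, reported volume and robust covered volume compete along an asymptotically linear frontier. An exchange that values short sales as much as other trades has reason to use the mechanism of [2]. One that aims to serve existing holders faces a real tradeoff.

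One case remains open. If $\lambda_j>1$ and only ordinary orders are allowed, a seller who overstates may also raise her ask. The robust guarantee of Theorem 3 does not cover such reports. We do not know whether some WQIC mechanism retains an $\Omega(1/\sqrt\gamma)$ covered fraction in Bayes–Nash equilibrium for all penalty factors.

## A A Concrete Example

Let $\gamma=100$, so that $r=2/11$. Sellers come in groups of eleven. In each group, one seller has type $(s,100)$ and ten have type $(0,1)$. Suppose the pool can buy $110$ units per group at price $s>0$. The benchmark then executes all owned supply.

At price $s$, every sincere two-tier order offers $100$ units. Uniform rationing gives each seller $10$. The large seller's $10$ units are covered, as is one unit from each small seller. The covered fraction is $20/110=2/11$.

Buying more from the large seller requires paying her more. Each of the ten small sellers can obtain the same payment by imitating her. Theorem 4 places the pool where it cannot afford this.

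## B Proof of Theorem 2

*Proof of Lemma 2.* The function $q\mapsto\min\{q,z\}$ is concave, so it lies above its chord on $[1,\gamma]$. Summing over $j$ gives (4).

For $z\le1$ or $z\ge\gamma$, the sum equals $\min\{S,nz\}$. Otherwise put $t=\min\{S/n,z\}\ge1$. By (4), the sum is at least $n[1+(t-1)^2/(\gamma-1)]$. The claim follows from
$$1+\frac{(t-1)^2}{\gamma-1}-rt=\frac{(t-\sqrt\gamma)^2}{\gamma-1}\ge0.\qquad∎$$

We use Lemma 2 through the following observation. Suppose $n\ge1$ sellers make positive offers $o_j\ge q_j$ and are rationed to a cap $H$. Then $\ell\ge\min\{\gamma,H/n\}$, so
$$\text{their covered volume is at least }\sum_j\min\{q_j,H/n\}.\tag{5}$$

**Lemma 3 (Sampling).** *Let $v_1,\dots,v_n\in[0,c]$, and let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(\varepsilon)$ variables. There is a random $Z\ge0$ with $\mathbb EZ\le2c/\varepsilon^2$ such that, for every $m$,*
$$\Bigl|\frac1\varepsilon\sum_{k\le m}\xi_kv_k-\sum_{k\le m}v_k\Bigr|\le\varepsilon\sum_{k\le m}v_k+Z.$$

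*Proof.* Put $X_k=v_k(\xi_k/\varepsilon-1)$ and $\nu=\varepsilon^2/c$. Then $\mathbb EX_k=0$, $|\nu X_k|\le1$, and $\mathbb EX_k^2\le cv_k/\varepsilon$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{\pm\nu X_k}\le e^{\nu\varepsilon v_k}$.

For either sign, $\exp\bigl(\nu\sum_{k\le m}(\pm X_k-\varepsilon v_k)\bigr)$ is thus a non-negative supermartingale starting at $1$. By Ville's maximal inequality, it ever reaches $e^{\nu t}$ with probability at most $e^{-\nu t}$. The smallest valid $Z\ge0$ therefore has $\Pr[Z>t]\le2e^{-\nu t}$. Integrating over $t$ proves the lemma. ∎

**Lemma 4 (Price).** *Fix any orders, with reported curves $D,S$. Let $D',S'$ be the corresponding curves of the active users. The price of $M_w$ satisfies*
$$\mathbb EF_w(\pi;D',S')\ge(1-4\varepsilon)\max_pF_w(p;D,S)-24\gamma/\varepsilon^2.$$

*Proof.* Apply Lemma 3 to buyers in decreasing order of bid and to sellers in increasing order of ask. Let $Z$ be the sum of the two error terms, so $\mathbb EZ\le4\gamma/\varepsilon^2$. For $G\in\{D,S\}$, at every price,
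$$\tilde G\ge(1-\varepsilon)G-Z,\qquad G\ge(1-\varepsilon)\tilde G-Z,\qquad G'=G-\varepsilon\tilde G\ge(1-2\varepsilon)G-Z.$$

If $D_1\ge cD_2-Z$ and $S_1\ge cS_2-Z$ with $c\in(0,1]$, then the definition of $F_w$ gives $F_w(p;D_1,S_1)\ge cF_w(p;D_2,S_2)-2Z$. Hence, for every $p$,
$$\begin{aligned}
F_w(\pi;D',S')&\ge(1-2\varepsilon)F_w(\pi;D,S)-2Z\\
&\ge(1-3\varepsilon)F_w(\pi;\tilde D,\tilde S)-4Z\\
&\ge(1-3\varepsilon)F_w(p;\tilde D,\tilde S)-4Z\\
&\ge(1-4\varepsilon)F_w(p;D,S)-6Z.
\end{aligned}$$
Taking expectations completes the proof. ∎

*Proof of Theorem 2.* With sincere orders, $O_B=D'(\pi)$ and $O_S\ge S'(\pi)$. Buyers receive at least $\min\{D'(\pi),S'(\pi)+A^+(\pi)\}$, and all of it is covered. By (5) and Lemma 2, covered sales are at least $r\min\{S'(\pi),D'(\pi)+A^-(\pi)\}$. Thus $V^c\ge F_r(\pi;D',S')$.

Let an optimal allocation have price $p^*$ and totals $Q_B^*,Q_S^*$. By (1) and IR, for every $w\in[0,1]$,
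$$F_w(p^*;D,S)\ge Q_B^*+wQ_S^*.\tag{6}$$
For $w=r$ the right side is at least $rV^*$. Lemma 4 now gives the theorem. ∎

## C Proof of Theorem 3

Let $S$ be the true supply curve, and put $W=\max_p\min\{S(p),A^-(p)\}$.

**Lemma 5.** *For $\gamma\ge150$ and $\varepsilon=\gamma^{-1/2}$, on every overstatement, $M_{\rm ask}$ satisfies*
$$\mathbb EV^c\ge(\sigma-11/\gamma)W-4\gamma/\varepsilon^3.$$

*Proof.* Assume $W>0$. Let $n(a)$ count all sellers with ask at most $p(a)$. Let $n'(a)$ count the active ones, and let $S'_a$ be the true supply of those active sellers. Put $h'(a)=\min\{n'(a),a\}$ and $W'=(1-3\varepsilon)W$.

For $a\le W$, a price attaining $W$ is at most $p(a)$. Therefore $S(p(a))\ge W$ and $n(a)\ge W/\gamma$.

*The sample.* Apply Lemma 3 to the sellers in increasing order of ask, once with unit weights and once with true supplies. Call the errors $Z_1$ and $Z_2$. By Markov's inequality, $\gamma Z_1+Z_2\le\varepsilon W$ except with probability at most $4\gamma/(\varepsilon^3W)$. Fix a sample with this property.

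For every $a$, we have $n'=n-\varepsilon\tilde n\ge(1-2\varepsilon)\tilde n-Z_1$. Hence
$$h'(a)\ge(1-2\varepsilon)h(a)-W/\gamma.\tag{7}$$
For $a\le W$ we have $Z_1\le\varepsilon n(a)$, so $\tilde n(a)\ge(1-2\varepsilon)n(a)$. We also have $S'_a\ge(1-2\varepsilon)S(p(a))-Z_2$. Therefore
$$S'_a\ge W',\qquad h(a)\ge(1-2\varepsilon)h'(a)>0\qquad(a\le W).\tag{8}$$

*A fixed cap.* Let $V^c(a)$ be the covered volume when $a$ is drawn. Every seller owns at least one unit, so (5) gives $V^c(a)\ge h'(a)$ for all $a$. We claim that for $a\le W'$,
$$V^c(a)\ge h'(a)+\frac{W'}\gamma\cdot\frac a{h'(a)}-\frac{2W}\gamma.\tag{9}$$
If $n'\ge a$, then $h'=a$ and the claim is immediate. Otherwise $h'=n'$, and $z=a/n'$ lies in $[1,\gamma]$ because $\gamma n'\ge S'_a\ge a$. By (5) and (4),
$$V^c(a)\ge n'+\frac{(W'-n')(z-1)}\gamma=n'+\frac{W'z-W'-a+n'}\gamma,$$
which implies (9).

*Averaging.* The definition (3) gives
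$$\int h\,d\mu=\sigma a_0,\qquad \frac{W'}\gamma\int_{a\le W'}\frac a{h(a)}\,\mu(da)=\sigma(W'-a_0)_+.$$
Combine these identities with (7)–(9), and recall that $\mu$ has mass at most one:
$$\int V^c(a)\,\mu(da)\ge(1-2\varepsilon)\sigma\bigl[a_0+(W'-a_0)_+\bigr]-\frac{3W}\gamma\ge\Bigl((1-5\varepsilon)\sigma-\frac3\gamma\Bigr)W.$$
Since $5\varepsilon\sigma=5\sqrt2/\gamma<8/\gamma$, this is at least $(\sigma-11/\gamma)W$. The excluded samples reduce the bound by at most $4\gamma/\varepsilon^3$. ∎

*Proof of Theorem 3.* On ordinary orders, the volume of $M_1$ is $F_1(\pi;D',S')$. By Lemma 4 and (6), it has reported ratio $1-4\varepsilon$. The mixture therefore has reported ratio
$$\alpha(1-3\sigma)(1-4\varepsilon)\ge\alpha-9/\sqrt\gamma.$$

Now fix a true profile and an optimal allocation for it. By (1) and IR, $Q_S^*-Q_B^*\le W$. Hence $V^*\le2Q_B^*+W$.

An overstatement only raises the supply curve. By Lemma 4 and (6), $M_0$ thus gives buyers at least $(1-4\varepsilon)Q_B^*-24\gamma/\varepsilon^2$ units in expectation, all covered. Note that $3\sigma(1-4\varepsilon)\ge2\sigma$ and $(1-3\sigma)(\sigma-11/\gamma)\ge\sigma-17/\gamma\ge0$. With Lemma 5, for a constant $K$ depending only on $\gamma$,
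$$\mathbb EV^c\ge2\sigma Q_B^*+(1-\alpha)(\sigma-17/\gamma)W-K\ge(1-\alpha)(\sigma-17/\gamma)V^*-K.$$

If every $\lambda_j=1$, truthful buyer orders and the seller orders $(s_j,\gamma)$ are dominant, by Theorem 1 and Lemma 1. These orders form an overstatement. ∎

## D Upper Bounds

### Proof of Theorem 4

Put
$$\phi=\frac1{1+\sqrt\gamma},\qquad s=\frac{y_0}{N\sqrt\gamma}.$$
Each seller is independently *large*, with type $(s,\gamma)$, with probability $\phi$. Otherwise she is *small*, with type $(0,1)$.

Total supply has mean $N(1+\phi(\gamma-1))=N\sqrt\gamma$ and standard deviation at most $\gamma\sqrt N$. All sellers accept the price $s$, and $A^-(s)\ge N\sqrt\gamma-x_0$. This gives the bound on $\mathbb EV^*$.

Fix a mechanism and an IR equilibrium. Let $t_j^0$ and $t_j^1$ be seller $j$'s expected receipts when small and large, respectively. Let $\bar z_j$ be her expected allocation when large.

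A small seller's utility equals her receipts, whatever $\lambda_j$ is. Types are independent, so she can obtain $t_j^1$ by playing the large type's strategy. Thus $t_j^0\ge t_j^1$. IR for the large type gives $t_j^1\ge s\bar z_j$. Consequently,
$$y_0\ge\sum_j\bigl((1-\phi)t_j^0+\phi t_j^1\bigr)\ge s\sum_j\bar z_j.$$
A small seller contributes at most one covered unit, so
$$\mathbb EV^c\le(1-\phi)N+\phi\sum_j\bar z_j\le(1-\phi)N+\frac{\phi y_0}s=\frac{2N\sqrt\gamma}{1+\sqrt\gamma}.\qquad∎$$

*Remarks.* Zero costs are not essential. Give small sellers cost $\eta s/\lambda_j$ with $0<\eta<1$. Imitation then yields utility at least $t_j^1-\eta s\bar z_j\ge(1-\eta)t_j^1$, so the bound grows by a factor of at most $1/(1-\eta)$.

Prices far below the spot price are needed only for the sharp constant. For any reserve ratio $\rho$, take $x_0=N\sqrt\gamma$ and $s=\rho/2$. Then $A^-(s)=N\sqrt\gamma$ and $y_0/s=2N\sqrt\gamma$, and the same proof gives the fraction $3/(1+\sqrt\gamma)$.

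### Proof of Proposition 1

Run $M_1$ after replacing every reported quantity by $1$. Quantity reports are ignored and allocations never exceed $1$, so the proof of Theorem 1 gives full IC. Dividing an optimal allocation by $\gamma$ preserves (1) and respects unit quantities. By Lemma 4, this mechanism has reported ratio $(1-4\varepsilon)/\gamma$.

The converse is the argument of [1] with extreme parameters. Take $N$ buyers and $N$ sellers, all of type $(\rho,\gamma)$, so that $V^*=2N\gamma$. Whatever the sellers report, a seller can trade only if a buyer trades or the pool buys. In both cases $\pi\le\rho$.

If seller $j$ had type $(0,1)$, truthful reporting would therefore earn her at most $\rho$. Reporting $(\rho,\gamma)$ would earn at least $\rho\,\mathbb Ez_j$, where $z_j$ is her allocation in the original profile. Full IC gives $\mathbb Ez_j\le1$. The pool cannot sell at a price of at most $\rho$, so $Q_B\le Q_S$ and $\mathbb EV\le2N$. Let $N\to\infty$. ∎

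### Proof of Theorem 5

Put $t=\sqrt{(1-\alpha)\gamma}$. Take $m$ sellers of type $(s,\gamma)$, where $s=y_0/(x_0+m\gamma)$, and $n=\lceil(1+t)m\rceil$ sellers of type $(0,1)$. There are no buyers. Since $A^-(s)=m\gamma$, the true benchmark is at least $m\gamma$.

By Lemma 1, it is dominant for each seller to report her true cost and quantity $\gamma$. The benchmark of this report profile is at least $n\gamma$, as price zero shows.

Let $\tau$ be the probability that some seller with ask $s$ trades. On that event the price is at least $s$, so $V\le m\gamma$. Off that event, $V\le n\gamma$ and $V^c\le n$. The reported guarantee gives
$$\alpha n\gamma-K\le\tau m\gamma+(1-\tau)n\gamma.$$
Hence $\tau\le(1-\alpha)(1+t)/t+o(1)$ as $m\to\infty$. It follows that
$$\frac{\mathbb EV^c}{V^*(\theta)}\le\frac{\tau m\gamma+n}{m\gamma}\le(1+t)\Bigl(\frac{1-\alpha}t+\frac1\gamma\Bigr)+o(1)=\bigl(\gamma^{-1/2}+\sqrt{1-\alpha}\bigr)^2+o(1).\qquad∎$$

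### Proof of Theorem 6

Let $L=\lfloor\gamma^{1/6}\rfloor\ge4$ and $\delta=\sqrt2/L$. There are $N$ sellers and no buyers. Each seller independently draws a level $l\in\{0,\dots,L\}$ with probability $f_l$, and has cost $c_l$, where
$$c_l=\frac{l\delta y_0}{N\sqrt\gamma},\qquad f_0=\frac1L,\qquad f_l=\frac1{l\delta\sqrt\gamma}\quad(2\le l\le L).$$
Level $1$ takes the remaining probability. Since $\sum_{l\ge2}f_l\le L^2/\sqrt\gamma\le1/L$, we have $f_1\ge1-2/L$. Every seller reports her cost and quantity $\gamma$. We choose the true supplies later.

Let $n_l$ be the number of sellers at level $l$, so that $\mathbb E|n_l-Nf_l|\le\sqrt N$. Let $T$ be the event that a seller with positive ask trades, and put $\tau=\Pr[T]$. Define
$$\bar z_l=\frac1N\sum_j\mathbb E[z_j\mid j\text{ has level }l],\qquad U_l=\frac1N\sum_j\mathbb E[t_j-c_lz_j\mid j\text{ has level }l].$$
These quantities depend only on the mechanism and the distribution of reports. Below, $o(1)$ refers to $N\to\infty$.

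*Reported volume.* The reported benchmark is at least $\gamma n_0$. Off $T$, the volume is at most $\gamma n_0$. On $T$, the price is at least $c_1$, so the volume is at most
$$y_0/c_1=NL\sqrt{\gamma/2}\le N\gamma/L^2.$$
Thus $\alpha N\gamma/L-K\le(1-\tau)N\gamma/L+\gamma\sqrt N+N\gamma/L^2$, which gives
$$\tau\le1-\alpha+1/L+o(1).\tag{10}$$

*Payments.* By Lemma 1, type $(c_{l-1},\gamma)$ does not gain by reporting $(c_l,\gamma)$. Levels are independent, so $U_{l-1}\ge U_l+(c_l-c_{l-1})\bar z_l$. Since $U_L\ge0$ by IR,
$$U_1\ge\frac{\delta y_0}{N\sqrt\gamma}\sum_{l=2}^L\bar z_l.$$
Level-$1$ sellers are paid only on $T$, and they receive at most $y_0$ in total. Hence $Nf_1U_1\le\tau y_0$, and
$$\sum_{l=2}^L\frac{\bar z_l}{\sqrt\gamma}\le\frac\tau{\delta f_1}.\tag{11}$$

*Covered volume.* Fix $l\ge2$. Let the sellers at level $l$ own $\gamma$ units each, and let all others own one unit. The reports are an overstatement of this true profile. At price $c_l$ we obtain $V^*\ge\min\{\gamma n_l,\,y_0/c_l-x_0\}$. Therefore
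$$\mathbb EV^*\ge\frac{N\sqrt\gamma}{l\delta}-o(N).$$

Level $0$ contributes at most $n_0$ covered units. The positive levels other than $l$ contribute at most $N$, and only on $T$. Hence $\mathbb EV^c\le N(1/L+\tau+f_l\bar z_l)$. Apply the robust covered guarantee and multiply by $l\delta/N$:
$$\beta\sqrt\gamma\le l\delta\Bigl(\tau+\frac1L\Bigr)+\frac{\bar z_l}{\sqrt\gamma}+o(1).\tag{12}$$

*Combining the bounds.* Average (12) over $l=2,\dots,L$, whose mean is $(L+2)/2$. Substituting (11) and dividing by $\sqrt2$ gives
$$\beta\sqrt{\gamma/2}\le\frac12\Bigl(\tau+\frac1L\Bigr)\Bigl(1+\frac2L\Bigr)+\frac\tau2\cdot\frac{L^2}{(L-1)(L-2)}+o(1)\le\tau+\frac6L+o(1).$$
The last step uses $\tau\le1$ and $L\ge4$. Apply (10) and let $N\to\infty$ to obtain
$$\alpha+\beta\sqrt{\gamma/2}\le1+\frac7L.$$
If every $\lambda_j=1$, all the reports used are dominant by Lemma 1. ∎
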